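# The limits of robustness in the stableness of resistance model for callback data

Claude

*Autonomous unpublished manuscript*

**Summary**

Callback data identify the distribution of an outcome that is missing not at random if the outcome shifts the log odds of response equally in two calls. Existing estimators under this stableness of resistance assumption involve four nuisance functions, and their guarantees require a consistent first-call propensity score. We determine how much robustness is attainable when the outcome is bounded and the propensity scores are bounded away from zero and one. An exact bias formula removes two terms from the known remainder. It also yields an estimator that needs only a correct odds ratio model and any two of the other three.

For a continuous covariate and nondegenerate pilot estimates about which only error bounds are known, we find the minimax rate for the outcome mean, up to an $n^{-1/2}$ term, as a function of all four errors. The efficient influence function does not always attain it. When the covariate has $d$ levels, the log odds ratio is $\gamma Y$ for a nondegenerate outcome $Y$, and the pilots have error $\epsilon$, the minimax rate for $\gamma$ is $n^{-1/2}+\min(\epsilon^2,dn^{-3/2})$. No fixed number of additional calls improves this rate.

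## 1. Introduction

Survey estimates are biased when the decision to respond depends on the answer that would be given. Correcting this bias takes information beyond the respondents' answers. One source is callback data, which record the attempt at which each unit responded. Alho (1990) used such data through a logistic response model with slopes common to all attempts. Calibration and likelihood methods for parametric response models of this kind were developed by Kim and Im (2014), Qin and Follmann (2014), Guan et al. (2018) and Wang et al. (2026).

Miao et al. (2025) showed that the parametric form is unnecessary. It suffices that the odds ratio between outcome and response be the same in the first two calls, which they call *stableness of resistance*. Their estimators involve two baseline propensity scores, the odds ratio, and the outcome distribution of second-call respondents. Their Theorem 3 tolerates misspecification of one second-call component, but needs a correct first-call propensity score. The extension by Li et al. (2025) has the same requirement. Their Theorem 4 bounds the bias by a quadratic form in the four nuisance errors. This leaves open which of these requirements belong to the estimator and which belong to the problem.

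The structure-agnostic framework of Balakrishnan et al. (2023) makes the question precise: the analyst has pilot estimates and bounds on their errors, and nothing else. In this framework Jin and Syrgkanis (2024, 2025) proved that first-order debiasing is optimal for treatment effects and for a broad class of functionals with two nuisance functions. Gu et al. (2026) study a related formulation in which function classes are also supplied. For discrete covariates, Zeng et al. (2024) showed that a treatment effect common to $d$ equally likely levels has minimax rate $n^{-1/2}+d^{1/2}/n$ for $d\lesssim n^2$. That rate is governed by pairs of units sharing a level. The callback model behaves differently in both settings.

We obtain three results, all for bounded outcomes and propensity scores bounded away from zero and one. First, we compute the bias of the efficient influence function exactly. It vanishes when the odds ratio and any two other components are correct, so the first-call baseline model can be wrong. This is triple robustness in the sense of Tchetgen Tchetgen and Shpitser (2012).

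Second, for a continuous covariate and nondegenerate pilots, we prove a lower bound for the mean that is sharp up to an $n^{-1/2}$ term for every combination of the four errors. For nonbinary outcomes we also find all patterns of misspecification that a uniformly consistent estimator can tolerate. Exactly two are maximal.

Third, for a discrete covariate and a log odds ratio linear in the outcome, we give an estimating equation on three units that contains no nuisance function. A matching lower bound shows that, without pilots, the slope can be estimated uniformly consistently exactly when $d=o(n^{3/2})$.

Our lower bounds use established tools: the random partitions of Robins and Ritov (1997), and the duality between bias and moment matching (Lepski et al., 1999; Polyanskiy and Wu, 2019). What is new is the solution of the resulting problems in the callback model.

Section 2 fixes the setting. Sections 3, 4 and 5 present the three results, Section 6 gives extensions, and Section 7 discusses limitations. The longer proofs are in the supplementary material at the end.

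## 2. Preliminaries and challenges to robustness

Let $X$ be a vector of fully observed covariates and $Y\in[0,1]$ the outcome. Let $R_k$ indicate that $Y$ is available after call $k$, so that $R_1\le R_2$. We observe $n$ independent copies of $O=(X,R_1,R_2,R_2Y)$ and write $\hat E$ for their empirical mean. The main target is $\mu=E(Y)$. The propensity scores are $\pi_1=\Pr(R_1=1\mid X,Y)$ and $\pi_2=\Pr(R_2=1\mid R_1=0,X,Y)$. The following assumption holds throughout.

**Assumption 1.** For $k=1,2$, $\operatorname{logit}\pi_k=A_k(X)+\Gamma(X,Y)$, where $\Gamma(X,0)=0$ and $|A_1|,|A_2|,|\Gamma|\le B$ for a fixed $B\ge2$.

Let $f_2(\cdot\mid x)$ be the distribution of $Y$ given $X=x$, $R_1=0$, $R_2=1$. Integrals against $f_2$ are over $y$ at fixed $x$. In terms of the nonresponse odds $u_k=e^{-A_k-\Gamma}$,

$$
\begin{aligned}
f(y,R_1=1\mid x)&=\kappa(1+u_2)f_2/u_1,\\
f(y,R_1=0,R_2=1\mid x)&=\kappa f_2,\\
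f(y,R_2=0\mid x)&=\kappa u_2f_2.
\end{aligned}\tag{1}
$$

The normalizing factor $\kappa(x)\le1$ is bounded away from zero. Conversely, (1) defines a law for every value of the nuisance $\eta=(A_1,A_2,\Gamma,f_2)$. This is the parametrization of Miao et al. (2025).

A *pilot* $\hat\eta$ is a nonrandom nuisance value satisfying Assumption 1, such as an estimate from an independent sample. Put $a_k=A_k-\hat A_k$ and $g=\Gamma-\hat\Gamma$. Fix the law of $X$. For $\epsilon=(\epsilon_1,\epsilon_2,\epsilon_\Gamma,\epsilon_f)\in[0,1]^4$, let $\mathcal M(\epsilon)$ consist of the laws with

$$
E(a_k^2)\le\epsilon_k^2\ \ (k=1,2),\qquad E\!\int g^2f_2\le\epsilon_\Gamma^2,\qquad E\Big(\int|f_2-\hat f_2|\Big)^2\le\epsilon_f^2.\tag{2}
$$

These are the norms used by Miao et al. (2025).

We consider three estimators. Let $w_0=\hat u_2(1+\hat u_2)$, $w_1=1+\hat u_2$, $w_2=\hat u_2$, and $m_j(x)=\int yw_j\hat f_2/\int w_j\hat f_2$. Define

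$$
\begin{aligned}
W_0&=R_1(1-\hat u_1\hat u_2)+(R_2-R_1)(1+\hat u_2)^2,\\
W_1&=R_1(1+\hat u_1),\\
W_2&=R_1+(R_2-R_1)(1+\hat u_2),
\end{aligned}
$$

and set $\phi_j=m_j+W_j(Y-m_j)$ and $\hat\mu_j=\hat E(\phi_j)$.

The estimator $\hat\mu_0$ is the one that Miao et al. (2025) derive from the efficient influence function. The estimators $\hat\mu_1$ and $\hat\mu_2$ apply the usual augmented weighting for a known odds ratio (Scharfstein et al., 1999; Vansteelandt et al., 2007) to one call each. Their biases will be described by

$$
\begin{aligned}
b_0&=(\epsilon_1+\epsilon_\Gamma)(\epsilon_2+\epsilon_\Gamma)+(\epsilon_1+\epsilon_2)\epsilon_f,\\
b_1&=\epsilon_\Gamma+\epsilon_1(\epsilon_2+\epsilon_f),\\
b_2&=\epsilon_\Gamma+\epsilon_2\epsilon_f.
\end{aligned}
$$

In this notation, the remainder in Theorem 4 of Miao et al. (2025) is

$$\mathrm{Rem}=b_0+\epsilon_1^2+\epsilon_\Gamma\epsilon_f .$$

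Because of the term $\epsilon_1^2$, this bound is uninformative when $\hat A_1$ is inconsistent, however accurate the other pilots are.

Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ and on the constants $c_0$ and $v_0$ introduced below.

## 3. Triply robust estimation

### 3.1 The exact bias

**Theorem 1.** *Let $r_1=e^{a_1+g}$ and $r_2=e^{-a_2-g}$. Under Assumption 1,*

$$
\begin{aligned}
E(\phi_0-Y\mid X)={}&\kappa\int(y-m_0)\hat u_2(1-r_1)(1-r_2)f_2\\
&+\kappa(1-e^{a_1-a_2})\int(y-m_0)w_0(f_2-\hat f_2),
\end{aligned}\tag{3}
$$

$$E(\phi_1-Y\mid X)=\kappa\int(y-m_1)(1+\hat u_2r_2)(r_1-1)f_2,\tag{4}$$

$$E(\phi_2-Y\mid X)=\kappa\int(y-m_2)\hat u_2(1-r_2)f_2.\tag{5}$$

*On $\mathcal M(\epsilon)$, the bias of $\hat\mu_j$ is therefore $O(b_j)$, and $E|\hat\mu_j-\mu|\lesssim n^{-1/2}+b_j$.*

*Proof.* We have $\phi_j-Y=(W_j-1)(Y-m_j)$, $\hat u_1/u_1=r_1$ and $u_2=\hat u_2r_2$. Sum $W_j-1$ against the three densities in (1) and divide by $\kappa f_2$. For $j=1$ the result is $(1+\hat u_2r_2)(r_1-1)$, and for $j=2$ it is $\hat u_2(1-r_2)$. For $j=0$ it is

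$$
-\hat u_2r_1(1+\hat u_2r_2)+\hat u_2(2+\hat u_2)-\hat u_2r_2=\hat u_2(1-r_1)(1-r_2)+w_0(1-r_1r_2).
$$

By stableness, $r_1r_2=e^{a_1-a_2}$ is free of $y$. Since $\int(y-m_0)w_0\hat f_2=0$, (3) follows. The Cauchy–Schwarz inequality bounds its expectation by $O(b_0)$.

Setting $g=0$ in the integrands of (4) and (5) changes the integrals by $O(\int|g|f_2)$. Because $\int(y-m_j)w_j\hat f_2=0$, what remains is $O\{|a_1|(|a_2|+\int|f_2-\hat f_2|)\}$ in (4) and $O(|a_2|\int|f_2-\hat f_2|)$ in (5). Cauchy–Schwarz gives the other two bias bounds. Each $\phi_j$ is bounded, so $\hat\mu_j$ has variance $O(1/n)$. ∎

Thus both $\epsilon_1^2$ and $\epsilon_\Gamma\epsilon_f$ can be deleted from Rem. Moreover, (3)–(5) all vanish if $\hat\Gamma$ and any two of $\hat A_1,\hat A_2,\hat f_2$ are correct.

### 3.2 Estimation with working models

The identities remain true when $Y$ is replaced by a bounded function $U(X,Y)$ in $m_j$ and $\phi_j$. Write $m_j^U$ and $\phi_j^U$ for the results.

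Take working models $A_k(X;\alpha_k)$, $\Gamma(X,Y;\gamma)$ and $f_2(Y\mid X;\beta)$ that satisfy Assumption 1 and are locally Lipschitz in their parameters for the norms in (2). Choose bounded functions $V_k(X)$ and $U(X,Y)$ with the dimensions of $\alpha_k$ and $\gamma$. With the working models in place of the pilot, solve

$$
\begin{gathered}
\hat E\{(R_2-R_1)\partial_\beta\log f_2\}=0,\qquad \hat E\{(W_k-1)V_k\}=0\quad(k=1,2),\\
\hat E(\phi_2^U-\phi_1^U)=0,\qquad \hat E(\phi_0)-\mu=0.
\end{gathered}\tag{6}
$$

**Corollary 1.** *Suppose that the model for $\Gamma$ and at least two of the other three models are correct. Suppose also that the population equation for the remaining model has a root at the true $\gamma$. Then that root and the true values of all other parameters solve the population version of (6).*

*Assume further that this solution is unique and interior to a compact parameter set, that the estimating functions are continuously differentiable with square-integrable envelopes for them and their derivatives, and that the Jacobian is nonsingular. Then the estimators of $\gamma$ and $\mu$ are consistent and asymptotically normal. If all four models are correct, the estimator of $\mu$ has the nonparametric efficient influence function $\phi_0-\mu$.*

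*Proof.* Each equation in the first line of (6) is unbiased when its own model and $\Gamma$ are correct. The second line is unbiased by Theorem 1. The further assumptions give consistency and asymptotic linearity by Newey and McFadden (1994, Theorems 2.6 and 3.4). When all models are correct, (3) shows that $E(\phi_0)$ has derivative zero in the nuisance parameters, which gives the last claim. ∎

Only the equation for $\gamma$ differs from that of Miao et al. (2025). Indeed,

$$\phi_2^U-\phi_1^U=(W_2-W_1)(U-m_2^U)+(W_1-1)(m_1^U-m_2^U),$$

and their equation uses the first term alone. The second term removes the need for a correct $A_1$.

## 4. Minimax theory for the outcome mean

### 4.1 The minimax rate

The lower bound holds at every pilot that satisfies the following condition.

**Assumption 2.** The law of $X$ has no atoms, and $|\hat A_1|,|\hat A_2|,|\hat\Gamma|\le B-1$. For some $c_0>0$ there is a set $\mathcal X_0$ of probability at least $c_0$ on which $|m_0-m_2|\ge c_0$ and $|m_1-m_2|\ge c_0$. In addition, one of the following holds:

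- (a) on $\mathcal X_0$, $\int_{y\ne0}|y-m|\hat f_2\ge c_0$ for all real $m$;
- (b) $Y$ is known to be binary, and $c_0\le\hat f_2(1\mid x)\le1-c_0$ on $\mathcal X_0$.

The conditions on $m_j$ say that the pilot departs from missingness at random. They hold for some $c_0$ if $\hat\Gamma$ is strictly monotone in $y$ and $\hat f_2$ is nondegenerate, because $w_0/w_2$ and $w_1/w_2$ are then strictly monotone. Case (a) requires at least two outcome values besides the reference value.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Put $\rho=\min(b_0,b_1,b_2)$ in case (a) and $\rho=\min(b_0,b_1,b_2,\epsilon_1,\epsilon_2)$ in case (b). For every $n$ and $\epsilon\in[0,1]^4$,*

$$\rho\ \lesssim\ \inf_{\hat\mu}\sup_{\mathcal M(\epsilon)}E|\hat\mu-\mu|\ \lesssim\ n^{-1/2}+\rho .$$

*If $\epsilon_f\ge n^{-1/2}$, the minimax risk has exact order $n^{-1/2}+\rho$. For every $\epsilon$, the largest absolute bias of $\hat\mu_0$ over $\mathcal M(\epsilon)$ has exact order $b_0$.*

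The infimum is over all estimators, including those that use the law of $X$. Table 1 compares Theorem 2 with the earlier bound.

**Table 1.** Orders of magnitude in case (a).

| $\epsilon_1$ | $\epsilon_2$ | $\epsilon_\Gamma$ | $\epsilon_f$ | Rem | Largest bias of $\hat\mu_0$ | Minimax risk |
|---|---|---|---|---|---|---|
| $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ | $1$ | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/4}$ | $1$ | $n^{-1/4}$ | $n^{-1/3}$ |

In case (a), $\rho\ge\epsilon_\Gamma^2$. Root-$n$ estimation therefore requires $\epsilon_\Gamma=O(n^{-1/4})$, even when the other three functions are known. None of the other errors faces such a requirement on its own. In the last row, the efficient influence function is suboptimal by a power of $n$. The optimal rate there is attained by $\hat\mu_2$, whose bias is of first order in the odds ratio error.

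### 4.2 Attainable patterns of robustness

Robustness usually means that the analyst need not know which components are correct. For $J\subseteq\{A_1,A_2,\Gamma,f_2\}$, let $\mathcal M_J$ be the set of laws satisfying Assumption 1 whose components in $J$ equal those of the pilot.

**Theorem 3.** *Let Assumptions 1 and 2(a) hold, and let $\mathcal J$ be a collection of such subsets. A uniformly consistent estimator of $\mu$ over $\bigcup_{J\in\mathcal J}\mathcal M_J$ exists if and only if at least one of the following holds:*

- *(i) every $J\in\mathcal J$ contains $\{\Gamma,A_1\}$ or $\{\Gamma,A_2,f_2\}$;*
- *(ii) every $J\in\mathcal J$ contains $\{\Gamma,A_2\}$ or $\{\Gamma,f_2\}$.*

*The estimator $\hat\mu_1$ is unbiased in case (i), and $\hat\mu_2$ is unbiased in case (ii).*

Triple robustness is the intersection of these two maximal patterns. Although either propensity score alone suffices for root-$n$ estimation, knowing only that one of the two is correct does not permit uniform consistency. It follows that no single estimator attains the rate of Theorem 2 for all $\epsilon$ simultaneously.

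## 5. Estimation of the odds ratio with a discrete covariate

Suppose now that $X\in\{1,\dots,d\}$, for example an interviewer or a sampling area. We use the linear odds ratio model that Miao et al. (2025) adopt in their main simulation.

**Assumption 3.** $\Gamma=\gamma Y$ with $|\gamma|\le B$. For every $x$, the variances of $f_2(\cdot\mid x)$ and $\hat f_2(\cdot\mid x)$ are at least a fixed $v_0\in(0,1/4)$.

### 5.1 An estimating equation free of nuisance functions

For three units $O,O',O''$, define

$$\psi(t)=R_1(R_2'-R_1')(Y'-Y)\big\{(R_2''-R_1'')e^{t(Y'-Y'')}+1-R_2''\big\}.$$

This compares a first-call respondent with a second-call respondent, and the third unit supplies the weight.

**Proposition 1.** *Under Assumptions 1 and 3, the function $\Psi_x(t)=E\{\psi(t)\mid X=X'=X''=x\}$ satisfies $\Psi_x(\gamma)=0$ and $\operatorname{sgn}(t-\gamma)\Psi_x(t)\gtrsim|t-\gamma|$ for $|t|\le B$.*

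*Proof.* Let $\lambda=e^{-A_2}$, $M(t)=\int e^{ty}f_2$ and $\bar y(t)=M'(t)/M(t)$. By (1),

$$
\begin{aligned}
\frac{\Psi_x(t)}{\kappa^3e^{A_1}}&=\iint(y'-y)(e^{\gamma y}+\lambda)\{e^{ty'}M(-t)+\lambda M(-\gamma)\}f_2(y)f_2(y')\\
&=M(t)M(-t)M(\gamma)\{\bar y(t)-\bar y(\gamma)\}+\lambda\{H(t)-H(\gamma)\},
\end{aligned}
$$

where $H(t)=M(t)M(-t)\{\bar y(t)-\bar y(0)\}$.

The derivative of $\bar y$ is the variance of an exponential tilt of $f_2$, so it is at least $e^{-B}v_0$. The product $M(t)M(-t)=\iint\cosh\{t(y-y')\}f_2(y)f_2(y')$ is at least one and is nondecreasing in $|t|$. Hence $H$ is nondecreasing. Both terms therefore have the sign of $t-\gamma$, and the first has the required size. ∎

For binary $Y$, let $p_{ky}$ be the probability, given $x$, of responding at call $k$ with outcome $y$. Let $q$ be the probability of nonresponse. Then $\Psi_x(\gamma)=0$ reads

$$p_{10}p_{21}(e^\gamma p_{20}+p_{21}+q)=p_{11}p_{20}(p_{20}+e^{-\gamma}p_{21}+q).$$

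This cubic identity plays the role of the quadratic cross-product identity of Mantel and Haenszel (1959). The next result shows that its degree cannot be lowered. Write $p=p_\gamma(\theta)$ for the vector of five probabilities at $\theta=(A_1,A_2,f_2(1))$.

**Proposition 2.** *Let $Y$ be binary and $\gamma\ne0$. As $\theta$ ranges over any nonempty open set, the matrices $p_\gamma(\theta)p_\gamma(\theta)^{\mathrm T}$ span the symmetric $5\times5$ matrices.*

*Proof.* Let $\alpha=e^{A_1}$, $\lambda=e^{-A_2}$, $v=e^\gamma$ and $\zeta_y=f_2(y)$. Then

$$(p_{10},p_{11},p_{20},p_{21},q)\propto\big(\alpha\zeta_0(1+\lambda),\ \alpha\zeta_1(v+\lambda),\ \zeta_0,\ \zeta_1,\ \lambda(\zeta_0+\zeta_1/v)\big).$$

Suppose a quadratic form vanishes on the given set. By homogeneity, it vanishes identically as a polynomial in $(\alpha,\lambda,\zeta_0,\zeta_1)$.

Separate the powers of $\alpha$. The part involving only $(p_{10},p_{11})$ and the part involving only $(p_{20},p_{21},q)$ are zero, because each of these vectors fills an open set. The mixed part is $p_{10}l_0+p_{11}l_1$, with $l_0,l_1$ linear in $(p_{20},p_{21},q)$. Setting $\zeta_1=0$ gives $l_0=cp_{21}$, and setting $\zeta_0=0$ gives $l_1=c'p_{20}$. Then $c(1+\lambda)+c'(v+\lambda)\equiv0$, and $v\ne1$ forces $c=c'=0$. ∎

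In this case, then, no nonzero symmetric function of two units is unbiased for all nuisance values.

### 5.2 The minimax rate

In this subsection $\epsilon\in[0,1]$ is a scalar. Let $\mathcal G(d,\epsilon)$ consist of the laws that satisfy Assumptions 1 and 3, have any distribution of $X$ on $d$ levels, and satisfy the bounds in (2) for $A_1,A_2,f_2$ with radius $\epsilon$. No pilot for $\gamma$ is given.

Within each level, divide the units into disjoint triples in order of their indices. Let $\hat\gamma_{\rm tr}$ minimize the absolute value of the average of $\psi(t)$ over these triples, for $|t|\le B$. Set $\hat\gamma_{\rm tr}=0$ if there is no triple.

**Theorem 4.** *For all $n\ge3$, $d\ge1$ and $\epsilon\in[0,1]$,*

$$\sup_{\hat\eta}\ \inf_{\hat\gamma}\ \sup_{\mathcal G(d,\epsilon)}E|\hat\gamma-\gamma|\ \asymp\ \frac1{n^{1/2}}+\min\Big(\epsilon^2,\frac d{n^{3/2}}\Big).$$

*The lower bound holds with a binary outcome and a known uniform distribution of $X$. The estimator $\hat\gamma_{\rm tr}$ uses no pilot and has risk $O(n^{-1/2}+dn^{-3/2})$ under Assumptions 1 and 3.*

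Without pilots, root-$n$ estimation of $\gamma$ is thus possible exactly when $d=O(n)$, and uniform consistency exactly when $d=o(n^{3/2})$. The corresponding consistency threshold in Zeng et al. (2024) is $d=o(n^2)$.

When $n^{3/2}\le d\ll n^2$, the expected number of pairs sharing a level diverges, yet the rate stays at $n^{-1/2}+\epsilon^2$. In that range, second-order corrections of the kind developed by Robins et al. (2008) cannot improve the worst-case rate.

## 6. Extensions

### 6.1 Other full-data means

Theorems 1–3 also hold for $E\{U(X,Y)\}$, where $U$ takes values in $[0,1]$ and $Y$ may be multivariate. One uses $m_j^U$ and $\phi_j^U$, and Assumption 2(a) with $|U-m|$ in place of $|y-m|$. The proofs are unchanged, since they use the outcome only through the integrand and the reference value.

### 6.2 Multiple callbacks

Further calls do not improve the rate in Theorem 4, even if stableness holds in all of them.

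**Proposition 3.** *Fix $K\ge2$. In the setting of Theorem 4, suppose that $K$ calls are observed and that $\operatorname{logit}\Pr(R_k=1\mid R_{k-1}=0,X,Y)=A_k(X)+\gamma Y$ for every $k\le K$, where $R_0=0$. Suppose that $|A_k|\le B$ and that each $A_k$ has a pilot with error at most $\epsilon$. Then Theorem 4 holds with constants that also depend on $K$.*

## 7. Discussion

The dependence of earlier estimators on a correct first-call baseline model came from their equation for the odds ratio, and one additional term removes it. Under Assumption 2(a), the squared odds ratio error cannot be removed by any method.

The rates are sharp in order, and we have not determined their constants. The lower bounds concern analysts who know only error bounds, so smoothness or other structure may permit faster rates. Theorem 3 concerns uniform consistency and does not exclude pointwise consistency. Theorem 4 treats a common error radius, and we have not solved the case of unequal radii. Finally, stableness of resistance is assumed throughout.

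## Supplementary material

### S1. Two lower bound lemmas

The first lemma is the method of two fuzzy hypotheses (Tsybakov, 2009).

**Lemma 1.** *Let two priors induce laws for the sample that are within total variation distance $1/4$. Suppose the first gives probability at least $3/4$ to laws in $\mathcal P$ with $\vartheta\le t-\delta$, and the second gives probability at least $3/4$ to laws in $\mathcal P$ with $\vartheta\ge t+\delta$. Then every estimator has $\sup_{\mathcal P}E|\hat\vartheta-\vartheta|\ge\delta/8$.*

*Proof.* The test $1(\hat\vartheta\ge t)$ errs with probability at least $3/8$ under one of the priors. Under that prior, with probability at least $1/8$, the law is in $\mathcal P$ and $|\hat\vartheta-\vartheta|\ge\delta$. ∎

To *splice* nuisance values is to use one of them on each set of a finite measurable partition of the covariate space. For a bounded function $h(O)$, write $\mathrm{bias}_h(\eta)=E_\eta\{h(O)-Y\}$.

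**Lemma 2.** *Let $X$ have a fixed law without atoms. Let $\Theta_0,\Theta_1$ be sets of nuisance values that contain $\hat\eta$, are each closed under splicing, and have $f_2\ll\hat f_2$. Suppose that for every bounded measurable $h$,*

$$\sup_{\Theta_0}\mathrm{bias}_h-\inf_{\Theta_1}\mathrm{bias}_h\ge\delta>0.$$

*Then, for every $n$, the minimax risk for $\mu$ over $\Theta_0\cup\Theta_1$ is at least $\delta/32$.*

*Proof.* Let $p_\eta$ be the density of $O$ relative to its law at $\hat\eta$. Let $\mathcal D\subset L_1\times\mathbb R$ be the closed convex hull of the points $(p_{\eta_1}-p_{\eta_0},\ \mu(\eta_1)-\mu(\eta_0))$ with $\eta_j\in\Theta_j$.

Suppose $(0,\delta)\notin\mathcal D$. The Hahn–Banach theorem gives a bounded $h$ and a number $c$ such that

$$c\delta>\sup_{\eta_0,\eta_1}\big[c\{\mu(\eta_1)-\mu(\eta_0)\}-E_{\eta_1}h+E_{\eta_0}h\big]\ge0.$$

Then $c>0$, and $h/c$ contradicts the hypothesis.

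Hence there are finitely supported distributions $H_j$ on $\Theta_j$ whose one-observation mixtures are within total variation distance $1/(8n)$, and whose means of $\mu$ differ by at least $3\delta/4$. Partition the covariate space into $N$ sets of equal probability. Define prior $j$ by splicing $N$ independent draws from $H_j$. Under this prior, $\mu$ has mean $\int\mu\,dH_j$ and variance at most $1/N$.

On the event that no two covariate values fall in the same set, the sample has the same law as $n$ independent draws from the one-observation mixture. The two laws of the sample are therefore within $1/8+n^2/N$. For large $N$, Lemma 1 applies with $\delta/4$ in place of $\delta$. ∎

### S2. Proof of Theorem 2

The upper bound in case (a) follows from Theorem 1. In case (b), consider also $1-\hat E\{W_k(1-Y)\}$ for $k=1,2$. Its bias involves only $y=0$, where $g=0$. The calculation in Theorem 1 shows that this bias is $O(\epsilon_k)$.

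For the lower bound, let $\Theta(\epsilon)$ be the set of nuisance values with $|a_k|\le\epsilon_k$, $|g|\le\epsilon_\Gamma$ and $f_2=(1+\xi)\hat f_2$, $|\xi|\le\epsilon_f$, everywhere. It is closed under splicing, and its laws lie in $\mathcal M(\epsilon)$.

Fix a bounded $h$. Let it equal $h_1(x,y)$ for first-call respondents, $h_2(x,y)$ for second-call respondents and $h_0(x)$ for nonrespondents. Subtracting a function of $x$ from $h$ shifts $\mathrm{bias}_h$ by a constant. We may therefore assume $E_{\hat\eta}(h-Y\mid X)=0$.

At each $x$, write

$$u=\hat u_2,\qquad P=(h_1-y)/\hat u_1,\qquad S=u(h_0-y),$$

$$\langle G\rangle=\int G\hat f_2,\qquad\|G\|=\langle|G|\rangle,\qquad\|G\|_*=\langle|G|1(y\ne0)\rangle .$$

*Step 1: a finite list of perturbations.* Take

$$e^{a_1}=1+s_1,\qquad e^{-a_2}=1+s_2,\qquad e^g=1+s1_I,\qquad f_2=(1+\xi)\hat f_2,$$

with the following choices:

- $s_k\in\{0,\pm\epsilon_k/2\}$ and $s\in\{0,\pm\epsilon_\Gamma/2\}$;
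- $I=\{y\ne0:\pm G>0\}$, where $G\in\{P,S,P-S\}$;
- $\xi=0$ or $\xi=\pm(\epsilon_f/4)(\operatorname{sgn}G-\langle\operatorname{sgn}G\rangle)$, where $G\in\{P,uP+S\}$.

These are finitely many measurable members of $\Theta(\epsilon)$, and they include $\hat\eta$. By (1), the conditional bias $E(h-Y\mid X=x)$ equals $\kappa\langle(1+\xi)F\rangle$, where

$$F=(1+s_1)(1+s1_I)P+(1+s_1)(1+s_2)uP+\frac{1+s_2}{1+s1_I}S+h_2-y.$$

Let $\Lambda(x)$ be the largest absolute conditional bias in the list. Splicing the pointwise maximizers, and separately the pointwise minimizers, gives

$$\sup_{\Theta(\epsilon)}\mathrm{bias}_h-\inf_{\Theta(\epsilon)}\mathrm{bias}_h\ge E\{\Lambda(X)\}.\tag{S1}$$

By Lemma 2, it suffices to prove $\Lambda\gtrsim\rho$ on $\mathcal X_0$.

*Step 2: bounds on coefficients.* Define

$$
\begin{aligned}
z_1&=|\langle(1+u)P\rangle|,& z_2&=|\langle uP+S\rangle|,& z_3&=|\langle uP\rangle|,\\
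z_4&=\|P\|,& z_5&=\|uP+S\|,& z_6&=\|P-S\|_* .
\end{aligned}
$$

When $s=0$,

$$F=F_0+s_1(1+u)P+s_2(uP+S)+s_1s_2uP,$$

with $F_0$ free of the perturbation. Then $\langle(1+\xi)F\rangle$ is affine in each of $s_1,s_2,\xi$. Each of its eight terms is a signed average of its values under the eight sign changes, and so is $O(\Lambda)$.

The terms without $\xi$ give the first three bounds in

$$\epsilon_1z_1,\quad\epsilon_2z_2,\quad\epsilon_1\epsilon_2z_3,\quad\epsilon_1\epsilon_fz_4,\quad\epsilon_2\epsilon_fz_5\ \lesssim\ \Lambda.\tag{S2}$$

The last two come from the terms in $s_1\xi$ and $s_2\xi$. There the contribution of the centering constant in $\xi$ is controlled by the first two bounds.

Next take $\xi=0$ and subtract the value at $s=0$. This gives

$$\Big|(1+s_1)s\langle1_IP\rangle-(1+s_2)\frac s{1+s}\langle1_IS\rangle\Big|\lesssim\Lambda .$$

Varying $s_1$ bounds $\epsilon_1\epsilon_\Gamma|\langle1_IP\rangle|$, and varying $s_2$ bounds $\epsilon_2\epsilon_\Gamma|\langle1_IS\rangle|$.

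At $s_1=s_2=0$, the expression is $s\langle1_I(P-S)\rangle+s^2(1+s)^{-1}\langle1_IS\rangle$. Adding its values at $\pm s$ bounds $\epsilon_\Gamma^2|\langle1_IS\rangle|$, and hence also $\epsilon_\Gamma|\langle1_I(P-S)\rangle|$. Letting $I$ range over the list and using $\|S\|_*\le\|P\|_*+z_6$, we obtain

$$\epsilon_\Gamma z_6\lesssim\Lambda,\qquad\epsilon_\Gamma(\epsilon_\Gamma+\epsilon_1+\epsilon_2)\|S\|_*\lesssim\Lambda.\tag{S3}$$

*Step 3: the coefficients cannot all be small.* The identities $S=P-(P-S)$ and $(1+u)S=(uP+S)-u(P-S)$ give

$$\|S\|_*\le z_4+z_6,\qquad\|S\|_*\lesssim z_5+z_6.\tag{S4}$$

Since $P-S=(1+u)P-(uP+S)$, we have $|\langle P-S\rangle|\le z_1+z_2$. Accounting for a possible atom at $y=0$, this yields $\|P-S\|\le z_1+z_2+2z_6$. By the definition of $m_j$,

$$
\begin{aligned}
|h_0-m_0|&\asymp|\langle(1+u)S\rangle|\lesssim z_1+z_2+z_6,\\
|h_0-m_1|&\asymp|\langle(1+u)S/u\rangle|\lesssim z_1+z_5,\\
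|h_0-m_2|&\asymp|\langle S\rangle|\le z_2+z_3\le z_5+z_3.
\end{aligned}\tag{S5}
$$

Each left side is also $\lesssim\|S\|\lesssim z_4+z_5$. On $\mathcal X_0$, $m_2$ is separated from both $m_0$ and $m_1$. Therefore

$$z_1+z_2+z_3+z_6\gtrsim1,\qquad z_4+z_5\gtrsim1,\qquad z_1+z_3+z_5\gtrsim1.\tag{S6}$$

*Step 4: assembling the bounds.* Put

$$
\begin{aligned}
L_1&=\epsilon_\Gamma(\epsilon_\Gamma+\epsilon_1+\epsilon_2),&L_2&=\min(\epsilon_\Gamma,\epsilon_1\epsilon_f),&L_3&=\min(\epsilon_\Gamma,\epsilon_2\epsilon_f),\\
L_4&=\min(\epsilon_\Gamma,\epsilon_1\epsilon_2),&L_5&=\epsilon_f\min(\epsilon_1,\epsilon_2),&L_6&=\epsilon_2\min(\epsilon_1,\epsilon_f).
\end{aligned}
$$

By (S2), (S3) and (S6), we have $L_4,L_5,L_6\lesssim\Lambda$ on $\mathcal X_0$. By (S2)–(S4), $L_j\|S\|_*\lesssim\Lambda$ for $j\le3$.

In case (a), $\|S\|_*\gtrsim1$ on $\mathcal X_0$, so all six $L_j$ are $O(\Lambda)$ there.

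In case (b), $\|S\|_*\gtrsim|h_0-1|$ and $1-m_0\gtrsim1$ on $\mathcal X_0$. Then (S5) gives $\|S\|_*+z_1+z_2+z_6\gtrsim1$. Since $L_j\le3\epsilon_\Gamma$ for $j\le3$, it follows that $\min(L_j,\epsilon_1,\epsilon_2)\lesssim\Lambda$.

In both cases it remains to check that $\min(b_0,b_1,b_2)\le\sum_jL_j$. Let $\sigma=\epsilon_1\epsilon_2+\epsilon_1\epsilon_f+\epsilon_2\epsilon_f$. If $\sigma\le\epsilon_\Gamma$, then $b_0=L_1+\sigma=L_1+L_2+L_3+L_4$. If $\sigma>\epsilon_\Gamma$, then $\epsilon_\Gamma\le L_2+L_3+L_4$ and $\min(b_1,b_2)\le\epsilon_\Gamma+L_5+L_6$. This proves the lower bound $\rho$.

*Step 5: the remaining claims.* For $h=\phi_0$ we have $h_0=m_0$ and $P=S$, so $z_1=z_2=z_6=0$. The preceding inequalities then force $\|S\|_*,z_3,z_4,z_5\gtrsim1$ on $\mathcal X_0$. Hence $\Lambda\gtrsim L_1+\sigma=b_0$, and (S1) gives the claim about $\hat\mu_0$.

Finally, suppose $\epsilon_f\ge n^{-1/2}$ and let $\delta=n^{-1/2}/4$. Keep the pilot's propensity scores, and multiply its density of $Y$ given $X$ by $1+\delta\{y-E_{\hat\eta}(Y\mid x)\}$. This changes $f_2$ by at most $2\delta$ in $L_1$. It changes $\mu$ by $\delta E\{\operatorname{var}_{\hat\eta}(Y\mid X)\}\gtrsim\delta$. The Kullback–Leibler divergence for the sample is at most $n\delta^2=1/16$. Pinsker's inequality and Lemma 1 give the lower bound $n^{-1/2}$. ∎

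### S3. Proof of Theorem 3

Sufficiency follows from (4) and (5). For necessity, truncate the estimator to $[0,1]$, so that uniform consistency implies that its maximal risk tends to zero.

Apply Theorem 2 with radius zero for the components in $J$ and radius one for the others. It shows that each $J\in\mathcal J$ must contain $\Gamma$ and at least one more component. If neither (i) nor (ii) holds, $\mathcal J$ must then include $\{\Gamma,A_1\}$ and at least one of $\{\Gamma,A_2\}$ and $\{\Gamma,f_2\}$.

Take $\Theta_0=\Theta(0,1,0,1)$. Take $\Theta_1=\Theta(1,0,0,1)$ in the first case and $\Theta_1=\Theta(1,1,0,0)$ in the second. Normalize $h$ as in Section S2, and let $\Lambda_0,\Lambda_1$ correspond to the two sets.

Now $s=0$ and $\langle F_0\rangle=0$, so the values of $\langle(1+\xi)F\rangle$ under the eight sign changes sum to zero. Since $\kappa\asymp1$, each list contains conditional biases of both signs with magnitude $\gtrsim\Lambda_j$. Splicing gives

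$$\sup_{\Theta_0}\mathrm{bias}_h-\inf_{\Theta_1}\mathrm{bias}_h\gtrsim E(\Lambda_0+\Lambda_1).$$

By (S2), $\Lambda_0\gtrsim z_5$. Also $\Lambda_1\gtrsim z_4$ in the first case, and $\Lambda_1\gtrsim z_1+z_3$ in the second. By (S6), $\Lambda_0+\Lambda_1\gtrsim1$ on $\mathcal X_0$. Lemma 2 bounds the minimax risk away from zero for every $n$. ∎

### S4. Proof of Theorem 4 and Proposition 3

We use the following fact twice. Let $G_T(t)$ be an average of $T$ independent random functions that are bounded, together with their derivatives, on $[-B,B]$. Let $G=E(G_T)$, and suppose $|G(t)-G(\gamma)|\gtrsim|t-\gamma|$. Then a minimizer $\hat t$ of $|G_T|$ satisfies

$$E(\hat t-\gamma)^2\lesssim G(\gamma)^2+T^{-1}.\tag{S7}$$

To see this, let $D=\sup|G_T-G|$. Then $D\le|G_T(0)-G(0)|+\int_{-B}^B|G_T'-G'|$, so $E(D^2)\lesssim1/T$. The claim follows from $|G(\hat t)|\le|G(\gamma)|+2D$.

*Upper bound $n^{-1/2}+dn^{-3/2}$.* Let $n_x$ be the number of units at level $x$, and let $T=\sum_x\lfloor n_x/3\rfloor$. Conditionally on the covariates, Proposition 1 and (S7) apply. Hence $E(\hat\gamma_{\rm tr}-\gamma)^2\lesssim E\{(1+T)^{-1}\}$.

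Put $\ell_x=n\Pr(X=x)$. Since $\lfloor n_x/3\rfloor\ge n_x1(n_x\ge3)/5$,

$$E(T)\ge\frac15\sum_x\ell_x\Pr\{\mathrm{Bin}(n-1,\ell_x/n)\ge2\}\gtrsim\sum_x\min(\ell_x,\ell_x^3)\gtrsim\min(n,n^3/d^2).$$

For the last step, either the levels with $\ell_x\ge1$ carry half the probability, or the others do and Jensen's inequality applies.

Deleting one unit lowers $T$ by at most one, and at most $3T$ units have this effect. The Efron–Stein inequality therefore gives $\operatorname{var}(T)\le3E(T)$. By Chebyshev's inequality, $E\{(1+T)^{-1}\}\le14/E(T)$, which proves the bound.

*Upper bound $n^{-1/2}+\epsilon^2$.* Split the sample in two. On the first half, let $\tilde\gamma$ minimize $|\hat E\{R_1(1+e^{-\hat A_1-tY})\}-1|$ over $|t|\le B$. The population function is

$$G(t)=E\Big[\kappa\int(1+u_2)\{e^{a_1+(\gamma-t)y}-1\}f_2\Big].$$

Here $|G(\gamma)|\lesssim\epsilon$, and $-G'\gtrsim1$ because $\int yf_2\ge v_0$. By (S7), $E(\tilde\gamma-\gamma)^2\lesssim\epsilon^2+n^{-1}$.

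Complete the pilot with $\hat\Gamma=\tilde\gamma y$, and define

$$Q(x)=\hat\kappa\Big\{\int(y-m_1)^2w_1\hat f_2-\int(y-m_2)^2w_2\hat f_2\Big\}.$$

We have $Q\ge\hat\kappa v_0$, because $w_1=1+w_2$ and $m_2$ minimizes the second integral. On the second half, set $\hat\gamma=\tilde\gamma+\hat E\{(\phi_1-\phi_2)/Q(X)\}$.

Condition on the first half, and let $Z=|a_1|+|a_2|+|\gamma-\tilde\gamma|+\int|f_2-\hat f_2|$. Expand (4) and (5) at the pilot, with $g=(\gamma-\tilde\gamma)y$. The terms linear in $a_1$ and $a_2$ vanish by the definition of $m_j$, leaving

$$E(\phi_1-\phi_2\mid X)=(\gamma-\tilde\gamma)Q(X)+O(Z^2).$$

Since $E(Z^2)\lesssim\epsilon^2+n^{-1}$, we obtain $E|\hat\gamma-\gamma|\lesssim n^{-1/2}+\epsilon^2$.

*Lower bound.* Let $Y$ be binary and $X$ uniform, and take the pilot $\theta_0=(0,0,1/2)$ at every level. With the nuisance fixed at $\theta_0$, the laws of the sample at $\gamma=1$ and $\gamma=1+\Delta$ have Kullback–Leibler divergence $O(n\Delta^2)$. Lemma 1 gives the bound $n^{-1/2}$, which settles the cases $d\le n$ and $\epsilon=0$. Assume from now on that $d>n$ and $\epsilon>0$.

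Write $\Sigma_\gamma(\theta)=p_\gamma(\theta)p_\gamma(\theta)^{\mathrm T}$. By Proposition 2, there are points $\theta_1,\dots,\theta_{15}$ such that the matrices $\Sigma_1(\theta_j)$ form a basis. Choose them close enough to $\theta_0$ that Assumptions 1 and 3 hold and each pointwise pilot error is at most one.

Let $\tau=\epsilon^2/4$. Let $H_0$ put mass $1-\tau$ on $\theta_0$ and mass $\tau/15$ on each $\theta_j$. For small $\Delta>0$, the matrices $\Sigma_{1+\Delta}(\theta_j)$ remain a basis, with bounded inverse. There are therefore numbers $\omega_j=O(\Delta)$ with

$$\sum_{j=1}^{15}\omega_j\Sigma_{1+\Delta}(\theta_j)=\int(\Sigma_1-\Sigma_{1+\Delta})\,dH_0.$$

Summing the entries gives $\sum_j\omega_j=0$. Obtain $H_1$ from $H_0$ by adding $\omega_j$ to the mass at $\theta_j$. If $\Delta\le c\epsilon^2$ with $c$ small, $H_1$ is a probability distribution, and

$$\int\Sigma_{1+\Delta}\,dH_1=\int\Sigma_1\,dH_0.\tag{S8}$$

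Under the first prior, take $\gamma=1$ and draw the nuisance values of the $d$ levels independently from $H_0$. Under the second, take $\gamma=1+\Delta$ and draw from $H_1$. By Markov's inequality, with probability at least $3/4$ at most a fraction $\epsilon^2$ of the levels differ from $\theta_0$. The law then lies in $\mathcal G(d,\epsilon)$.

Given the covariates, the levels are independent under both priors. By (S8), a level with one or two units has the same law under both. For a level with $m\ge3$ units, each of the $5^m$ probabilities is at least $c_1^m$, for some $c_1>0$, and differs between the priors by $O(m\Delta)$. The chi-squared divergence for that level is thus at most $C^m\Delta^2$ for a constant $C$.

Since $\Pr(n_x=m)\le(n/d)^m/m!$, the Kullback–Leibler divergence for the sample is at most

$$d\Delta^2\sum_{m\ge3}\frac{(Cn/d)^m}{m!}\le e^C\Delta^2\frac{n^3}{d^2}.$$

Take $\Delta=c\min(\epsilon^2,dn^{-3/2})$ with $c$ small. Pinsker's inequality and Lemma 1 complete the proof of Theorem 4.

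*Proposition 3.* The upper bounds use only the first two calls. The lower bound carries over with $\theta=(A_1,\dots,A_K,f_2(1))$ and $2K+1$ cell probabilities, once Proposition 2 is extended to this setting.

A quadratic form that vanishes on an open set of $\theta$ vanishes for all $\theta$, by analyticity. Fix two calls $j<k$. Hold $A_j$, $A_k$ and the distribution of $Y$ fixed, and send every other $A_l$ to $-\infty$. The limit is an arbitrary two-call law with slope $\gamma$. By Proposition 2, every monomial involving only the cells of calls $j,k$ and the nonresponse cell has coefficient zero. Every quadratic monomial is of this kind for some $j<k$, so the form is zero. ∎
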